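# Private Second Order Stationary Points at the Optimal Rate in Minimax Optimization with Kernel Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) second-order stationary points (SOSP) of the value function of a nonconvex–strongly-concave minimax problem, with primal dimension $d_1$ and dual dimension $d_2$. The best published rates are $(\frac{\sqrt d}{n\varepsilon})^{2/3}$ for the empirical risk and $n^{-1/3}+(\frac{\sqrt d}{n\varepsilon})^{1/2}$ for the population risk, where $d=\max\{d_1,d_2\}$. Neither matches a lower bound. We close both gaps for losses whose data-dependent part has bounded norm in a reproducing kernel Hilbert space. An efficient algorithm attains
$$\tilde O\Big(\frac{\sqrt{d_1}}{n\varepsilon}\Big)\quad\text{and}\quad \tilde O\Big(\frac1{\sqrt n}+\frac{\sqrt{d_1}}{n\varepsilon}\Big).$$
These rates are optimal and do not depend on $d_2$. The algorithm adds one Gaussian random field to the objective and evaluates it along the *unperturbed* best response, which cancels the sensitivity of every gradient query to first order. The empirical guarantee degrades gradually outside the kernel class, reaching $(\frac{\sqrt{d_1}}{n\varepsilon})^{2/3}$ for arbitrary smooth losses. Under the weaker notion of KL privacy, dimension-free sequential complexity alone gives the rate $\tilde O(\frac{\sqrt{d_1}}{n\varepsilon})$.

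## 1 Introduction

Generative modeling, robust learning and policy evaluation all lead to problems of the form $\min_x\max_y f(x,y)$. The learner keeps the model $x$. The variable $y$ is a critic, which is discarded after training and may be much larger than the model. When $f$ is nonconvex in $x$, a small gradient of $\Phi(x)=\max_y f(x,y)$ does not exclude a saddle, so the natural target is an SOSP of $\Phi$.

Xu et al. (2026) initiated the study of this target under differential privacy. Their rates equal those known for private nonconvex minimization (Arora et al., 2023; Ganesh et al., 2023; Liu and Talwar, 2024). Two questions remain. Can the exponents be raised to meet the lower bounds? Must one pay for the dimension of a variable that is never released?

**Table 1.** Rates up to logarithmic factors, with $\bar\epsilon=\sqrt{d_1}/(n\varepsilon)$ and $d=\max\{d_1,d_2\}$. Kernel losses are defined in Assumption 3.

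| Method | Losses | Objective | Utility bound | SOSP |
|---|---|---|---|---|
| Lowy and Liu (2025) | smooth | Empirical | $\bar\epsilon^{1/2}$ | no |
| Xu et al. (2026) | smooth | Empirical | $(\sqrt d/(n\varepsilon))^{2/3}$ | yes |
| Theorem 1 | smooth | Empirical | $\bar\epsilon^{2/3}$ | yes |
| **Theorem 1** | kernel | Empirical | $\bar\epsilon$ (optimal) | yes |
| Xu et al. (2026) | smooth | Population | $n^{-1/3}+(\sqrt d/(n\varepsilon))^{1/2}$ | yes |
| **Theorem 2** | kernel | Population | $n^{-1/2}+\bar\epsilon$ (optimal) | yes |

We answer both questions under a condition on how the data enter the loss. The condition places no restriction on the shape of the landscape. Our contributions are the following.

1. **Optimal rates with an efficient algorithm.** For kernel losses, a private SOSP costs no more than private mean estimation in dimension $d_1$, up to logarithms and smoothness constants. This holds for both the empirical and the population risk.
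2. **One bound for all smooth losses.** If the loss lies within distance $s$ of a kernel ball of radius $B$, the empirical rate is $\tilde O(B\bar\epsilon+(s\bar\epsilon)^{2/3})$. Every smooth loss has $B=s=1$.
3. **A result beyond kernels.** Under KL privacy, the rate $\tilde O(\bar\epsilon)$ holds whenever the derivatives of the loss obey a dimension-free martingale law of large numbers.

We do not determine the optimal $(\varepsilon,\delta)$-DP rate for arbitrary smooth losses.

## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 1.** Datasets of size $n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(S')\in\mathcal E]+\delta$ for all neighbors $S,S'$ and all events $\mathcal E$.

**Fact 1** (Bun and Steinke, 2016). Fix two inputs and an adaptive sequence of vector queries. Suppose query $j$ differs by at most $b_j$ in norm between the inputs and is answered with noise $\mathcal N(0,\sigma_j^2I)$. If $\sum_jb_j^2/\sigma_j^2\le\mathsf m^2$, then for every $\delta'\in(0,1)$ the two transcripts satisfy the inequality of Definition 1 with parameters $(\mathsf m^2/2+\mathsf m\sqrt{2\log(1/\delta')},\ \delta')$.

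### 2.2 Second Order Stationary Points for Minimax Optimization

Write $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. The empirical and population losses are $f_S(z)=\frac1n\sum_iF(z;\xi_i)$ and $f(z)=\mathbb E F(z;\xi)$. Their value functions are $\Phi_S$ and $\Phi$. The inner maximization is unconstrained, so $\nabla_yf$ vanishes at the maximizer, a property also used by Xu et al. (2026). Matrix norms are operator norms.

**Assumption 1.** Each $F(\cdot;\xi)$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and is $\mu$-strongly concave in $y$. Moreover, $\|\nabla F(z;\xi)-\nabla F(z;\xi')\|\le2M$ for all $z,\xi,\xi'$.

**Assumption 2.** The value function being optimized exceeds its infimum by at most $\Delta$ at $x=0$.

Put $\kappa=L/\mu$, $L_\Phi=2\kappa L$ and $\rho_\Phi=8\kappa^3\rho$. By Lemma 2, the last two are Lipschitz constants for the gradient and Hessian of the value function. The symbols $\lesssim$ and $\asymp$ hide factors depending only on the *problem constants* $M,L,\rho,\mu,\Delta$.

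**Definition 2.** A point $x$ is an $\alpha$-SOSP of $\Psi$ if $\|\nabla\Psi(x)\|\le\alpha$ and $\lambda_{\min}(\nabla^2\Psi(x))\ge-\sqrt{\rho_\Phi\alpha}$.

For a $C^2$ function $u$, define the seminorm
$$\|u\|_*=\max\Big\{\sup_z\frac{\|\nabla u(z)\|}{M},\ \sup_z\frac{\|\nabla^2u(z)\|}{L}\Big\}.$$

**Assumption 3.** There are $B\ge1$, $s\in[0,1]$ and a known map $\psi:\mathbb R^{d_1+d_2}\to\mathbb R^D$, with $\|\langle\psi,w\rangle\|_*\le\|w\|$ for all $w$, such that
$$F(z;\xi)=F_0(z)+\langle\psi(z),\phi(\xi)\rangle+U(z;\xi),\qquad\|\phi(\xi)\|\le B,\quad\|U(\cdot;\xi)\|_*\le s .$$

The dimension $D$ is arbitrary. The middle term has norm at most $B$ in the Hilbert space of the kernel $\langle\psi(z),\psi(z')\rangle$. We speak of a *kernel loss* when $B=O(1)$ and $s\le1/n$. We write $\theta_S=\frac1n\sum_i\phi(\xi_i)$.

In the following examples, Assumption 1 holds with $M,L\ge1$.

* **Arbitrary losses.** Take $\psi=0$ and $F_0=F(\cdot;\xi_0)$ for a fixed $\xi_0$. After doubling $M$ and $L$, Assumption 3 holds with $B=s=1$.
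* **Linear critics.** In regularized moment matching, or a GAN whose discriminator is linear in normalized features, $F=F_0(x,y)+\langle y,\phi(\xi)\rangle$. The generator enters only through $F_0$ and may be nonconvex. Here $\psi(z)=y$, $B=1$ and $s=0$.
* **Analytic losses of a nonlinear model.** Let $F=F_0+\ell(\langle a,m(z)\rangle)$ with $\|a\|\le1$, where $a$ and $\ell$ depend on the record. Suppose $m$ and its first two derivatives have norm at most 1. Take $\psi=\bigoplus_{j\le p}(1+j)^{-3}m^{\otimes j}$. This is admissible because the first two derivatives of $m^{\otimes j}$ have norms at most $j$ and $j^2$. A polynomial link $\sum_{j\le p}c_jt^j$ then has feature norm at most $\sum_j|c_j|(1+j)^3$. If the links are analytic and uniformly bounded on a complex disc of radius greater than 1, Taylor truncation at $p=O(\log n)$ gives a kernel loss. This covers the logistic loss, and the square loss of matrix sensing with a bounded parametrization and bounded measurements.

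## 3 Challenges

Gradient perturbation pays for each part of the optimization path. A path of slope $\alpha$ can have length $1/\alpha$. Even with SPIDER variance reduction (Fang et al., 2018), the resulting noise is $\bar\epsilon/\sqrt\alpha$, and equating this with $\alpha$ gives the exponent $2/3$.

For a kernel loss, one can instead release $\theta_S+\sigma Z$ once, with $Z$ standard Gaussian (Hall et al., 2013). This suits minimization. In a minimax problem, however, the noise in the dual gradient can have norm $\sigma\sqrt{d_2}$, and the maximizer responds to it. No post-processing repairs this.

**Proposition 1.** *Let $\sigma>0$ and $d_2\ge4\sigma^{-4}$. There is a linear-critic loss with $d_1=1$ and absolute problem constants such that the following holds. For any procedure that sees only $\theta_S+\sigma Z$, there is a dataset on which it returns a point with $|\Phi_S'(x)|>1/50$ with probability at least $2/5$.*

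The critic must therefore use the true data. But then every iteration accesses the data again, and composition seems to return.

## 4 Main Theory

Let $\varepsilon,\delta,\zeta\in(0,1]$, where $\zeta$ is the failure probability. Set $\iota=C_0\log(en/(\delta\zeta))$. The constants $C_0,C_1\ge2$ below are sufficiently large and depend only on the problem constants. For a target $\alpha\le\alpha_0:=\min\{1,L_\Phi^2/\rho_\Phi\}$, set
$$\eta=\frac1{L_\Phi},\quad\gamma=\frac{\sqrt{\rho_\Phi\alpha}}2,\quad\tau=\Big\lceil\frac{\iota}{\eta\gamma}\Big\rceil,\quad\Lambda=\eta\tau,\quad r=\frac1{8\rho_\Phi\Lambda},$$
$$E=\frac r{3\Lambda},\quad N=\Big\lceil\frac{8\Lambda\Delta}{r^2}\Big\rceil+1,\quad\nu=\frac{E}{10\sqrt{d_1\iota}},\quad\sigma=\frac{8B\sqrt\iota}{n\varepsilon}.$$

**Algorithm 1: DP Field Descent**

1. Draw $Z\sim\mathcal N(0,I_D)$ once. Let $\pi(z)=\sigma\langle\psi(z),Z\rangle$, let $g$ be the oracle of Algorithm 2, and set $a_0=0$.
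2. For epochs $k=0,\dots,N-1$:
   1. If $\tau$ divides $k$, set $u_k=g(a_k)+\mathcal N(0,\nu^2I)$. Otherwise set $u_k=u_{k-1}+g(a_k)-g(a_{k-1})+\mathcal N(0,\nu^2I/\tau)$.
   2. Set $x_0=a_k$. For $t=0,\dots,\tau-1$:
      * Set $v_t=u_k+g(x_t)-g(a_k)+\mathcal N(0,\nu^2I)$ and $x_{t+1}=x_t-\eta v_t$.
      * If $\|x_{t+1}-a_k\|>r$, *exit*: let $a_{k+1}$ be the last point of the segment $[x_t,x_{t+1}]$ at distance $r$ from $a_k$, and start the next epoch.
   3. If there was no exit, return $\bar x=\frac1\tau\sum_{t<\tau}x_t$.
3. Return $0$.

**Algorithm 2: Oracle $g(x)$**

1. Compute $y=\arg\max_{y'}f_S(x,y')$, without noise.
2. With all derivatives taken at $(x,y)$, solve $(-\nabla^2_{yy}f_S)\,p=\nabla_y\pi$.
3. Return $\nabla_xf_S+\nabla_x\pi+\nabla^2_{xy}f_S\,p$.

### 4.1 Key Idea and Proof Strategy

**(i) Hide the noise from the critic.** Algorithm 2 returns the gradient of $\Phi_S(x)+\pi(x,y_S^*(x))$, where $y_S^*$ is the true best response. The field is read only on a $d_1$-dimensional surface that is independent of the field. Its contribution to the gradient is therefore $\tilde O(\sigma\sqrt{d_1})$, whatever $d_2$ and $D$ are.

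**(ii) Cancel the sensitivity to first order.** Let $J_S(x)\in\mathbb R^{d_1\times D}$ be the transposed Jacobian of $x\mapsto\psi(x,y^*_S(x))$. With $W=\theta_S+\sigma Z$, the oracle is $g_S(\cdot;W)$, where
$$g_S(x;w)=\nabla\Phi_S(x)+J_S(x)(w-\theta_S).$$
By the envelope theorem, $J_S$ is also the derivative of $\nabla\Phi_S$ with respect to $\theta_S$. For fixed $w$, the first-order effects of changing $\theta_S$ cancel. We pay for $W$ once, and the remaining sensitivity is smaller by a factor $\tilde O(B\bar\epsilon)$.

**(iii) Compose over the remainder.** There are $\tilde O(\alpha^{-2})$ queries. For a kernel loss, the fresh noise they need has norm $\tilde O(\bar\epsilon^{2}/\alpha)$, which is below $\alpha$ at the optimal rate. The SPIDER recursion is needed only for the residual $U$.

### 4.2 SOSP with Empirical Loss

Define $G=2\kappa M$, $K=4\kappa^2(L+\rho M/\mu)$ and $K'=2KM/L$. The following lemma makes step (ii) precise.

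**Lemma 1.** *Under Assumptions 1 and 3, for neighbors $S,S'$ and all $x,w$,*
$$g_{S'}(x;w)-g_S(x;w)=A(x)(w-\theta_S)+c(x)+h(x).$$
*Here $\|A(x)\|\le K'/n$, $\|c(x)\|\le2BK'/n^2$ and $\|h(x)\|\le2sG/n$. The maps $A$ and $h$ are Lipschitz with constants $2K$ and $2sK/n$.*

**Theorem 1.** *Suppose Assumptions 1 and 3 hold and*
$$C_1\iota^3\big(B\bar\epsilon+(s\bar\epsilon)^{2/3}\big)\le\alpha\le\alpha_0,\qquad\bar\epsilon=\frac{\sqrt{d_1}}{n\varepsilon}.$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-DP, even if all primal iterates are released, and it makes $O(\iota^4\alpha^{-2})$ oracle calls. If $\Phi_S$ satisfies Assumption 2, the output is an $\alpha$-SOSP of $\Phi_S$ with probability at least $1-\zeta$.*

**Remark 1 (optimality).** The loss $F=\frac12\|x\|^2-\langle x,\xi\rangle-\frac12\|y\|^2$ with $\|\xi\|\le1$ has $B=1$, $s=0$ and $\nabla\Phi_S(x)=x-\frac1n\sum_i\xi_i$. For $\delta=o(1/n)$, every $(\varepsilon,\delta)$-DP estimate of this mean has error $\Omega(\min\{1,\bar\epsilon\})$ with probability at least $1/3$ on some dataset (Bassily et al., 2014, Lemma 5.1). Theorem 1 is thus optimal for kernel losses in $n,\varepsilon,d_1,d_2$, up to logarithms. We do not claim optimal dependence on the problem constants.

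**Remark 2 (computation).** A call needs one strongly concave maximization and one linear solve of condition number $\kappa$. Unlike the method of Xu et al. (2026), it uses Hessian–vector products. The features $\phi(\xi)$ are never computed. If $D$ is huge, $\nabla\pi$ can be sampled point by point from the kernel by Gaussian conditioning. Exact solves are unnecessary: in the notation of Appendix B.1, a deterministic oracle error of $\min\{b,G\sigma\chi,K\sigma\chi r_0\}$ at most triples the sensitivity and field bounds used there. This tolerance is $e^{-O(\iota)}$, and both subproblems admit linearly convergent methods.

### 4.3 SOSP with Population Loss

**Theorem 2.** *Let $S$ be an i.i.d. sample. Suppose Assumptions 1 and 3 hold, $\Phi$ satisfies Assumption 2, and*
$$C_1\iota^3\Big(B\bar\epsilon+\frac B{\sqrt n}+s\Big)\le\alpha\le\alpha_0 .$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-DP and returns an $\alpha$-SOSP of $\Phi$ with probability at least $1-\zeta$.*

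**Remark 3.** For kernel losses the rate is $\tilde O(n^{-1/2}+\bar\epsilon)$. On the loss of Remark 1, the task is to estimate a population mean. The first term is necessary without privacy. The second is necessary up to logarithms, by the resampling reduction of Bassily et al. (2019, Appendix C).

### 4.4 SOSP Beyond Kernel Losses

We now replace Assumption 3 by a statistical condition. For an adapted sequence of record pairs, let $D_j=F(\cdot;\xi_j)-F(\cdot;\xi_j')$. We say that the loss has *sequential complexity* $\mathfrak T\ge1$ if, for every such sequence and every $m$,
$$\mathbb E\Big\|\sum_{j\le m}\big(D_j-\mathbb E[D_j\mid\text{past}]\big)\Big\|_*\le\mathfrak T\sqrt m .$$
Sequential Rademacher complexity controls this quantity (Rakhlin et al., 2015).

For example, let $F=F_0+\sum_{j\le Q}\xi^{(j)}\psi_j$ with $\xi\in\{\pm1\}^Q$, where $\sum_j\|\nabla\psi_j\|\le M$ and $\sum_j\|\nabla^2\psi_j\|\le L$ pointwise. Azuma's inequality gives $\mathfrak T=O(\sqrt{\log2Q})$, whereas the obvious kernel decomposition has $B=\sqrt Q$.

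**Theorem 3.** *Let the data universe be finite. Suppose Assumption 1 holds, every $\Phi_S$ satisfies Assumption 2, and the sequential complexity is $\mathfrak T$. Then some algorithm $\mathcal A$ satisfies $\mathrm{KL}(\mathcal A(S)\,\|\,\mathcal A(S'))\le\varepsilon^2$ for all neighbors, and its output $x$ satisfies, for every $S$,*
$$\mathbb E\Big[\|\nabla\Phi_S(x)\|+\max\{0,-\lambda_{\min}(\nabla^2\Phi_S(x))\}\Big]\lesssim\mathfrak T\,\bar\epsilon\,\sqrt{\log(en)} .$$

**Remark 4.** KL privacy (Barber and Duchi, 2014) does not imply $(\varepsilon,\delta)$-DP with small $\delta$. Also, Theorem 3 is an existence result with no running-time guarantee.

## 5 Conclusion

For kernel losses, neither nonconvexity, saddle escape nor the size of the critic raises the private rate above that of mean estimation in the primal dimension. It remains open whether Theorem 3 holds under $(\varepsilon,\delta)$-DP, and what the optimal rate is for arbitrary smooth losses.

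## Impact Statement

This work is theoretical. Its privacy guarantee requires Assumptions 1 and 3 for every possible record. It covers the primal iterates only, so the dual iterates and the random field must be kept secret.

## A Related Work

**DP minimax.** Zhang et al. (2025) treat first-order stationarity, and Xu et al. (2026) treat SOSP. Solving the inner problem without noise to remove its dimension is due to Lowy and Liu (2025). They obtain first-order rates $\bar\epsilon^{1/2}$ efficiently, and $\min\{\sqrt{d_1}(n\varepsilon)^{-3/4},d_1/(n\varepsilon)\}$ with the exponential mechanism.

**DP SOSP.** Our recursion follows the private SPIDER of Arora et al. (2023) and Ganesh et al. (2023). For minimization, Lowy et al. (2024) obtain $d_1^{1/6}\bar\epsilon$ in exponential time. They reach $\bar\epsilon$ under landscape conditions such as quasar-convexity. Our ball-exit rule comes from Fang et al. (2019) and is close to the movement test of Xu et al. (2026). The coupling argument is that of Jin et al. (2017).

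**Perturbing the objective once.** Gaussian process noise for kernel functions is due to Hall et al. (2013), and Harder et al. (2021) release a noisy mean embedding to train generators. Watkins and Arora (2026) analyze gradient descent after one linear perturbation of a strongly convex objective. The cancellation in Lemma 1 is a privacy analogue of Neyman orthogonality (Chernozhukov et al., 2018). The displacement bound in Theorem 3 uses Markov type (Ball, 1992), through the forward and backward martingales of Naor et al. (2006).

## B Proof

We begin with a perturbation formula. Let $f_0,f_1$ be averages of losses satisfying Assumption 1, and let $f_t=(1-t)f_0+tf_1$ for $t\in[0,1]$. Let $\Phi_t$ be the value function of $f_t$, let $z_t(x)=(x,y_t(x))$ be its best-response point, and let $P_t(x)$ be the Jacobian of $z_t$. For a $C^2$ function $u$, put
$$\mathsf T_tu(x)=P_t(x)^\top\nabla u(z_t(x)).$$

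**Lemma 2.** *The gradient and Hessian of $\Phi_t$ are Lipschitz with constants $L_\Phi$ and $\rho_\Phi$. The map $\mathsf T_tu$ is bounded by $G\|u\|_*$ and is $K\|u\|_*$-Lipschitz. Moreover,*
$$\nabla\Phi_1-\nabla\Phi_0=\int_0^1\mathsf T_t(f_1-f_0)\,dt.\tag{1}$$

*Proof.* By the implicit function theorem, $y_t(x)$ is $C^1$ in $(t,x)$. Its Jacobian in $x$ is $Y(\mathcal H)=-\mathcal H_{yy}^{-1}\mathcal H_{yx}$, where $\mathcal H=\nabla^2f_t(z_t(x))$. So $\|Y\|\le\kappa$ and $\|P_t\|\le2\kappa$. For two such Hessians,
$$\mathcal H_{yy}(Y-Y')=-(\mathcal H_{yx}-\mathcal H'_{yx})-(\mathcal H_{yy}-\mathcal H'_{yy})Y',$$
and hence
$$\|Y-Y'\|\le\tfrac{2\kappa}\mu\|\mathcal H-\mathcal H'\|.\tag{2}$$
Since $z_t$ is $2\kappa$-Lipschitz, $P_t$ is $(4\kappa^2\rho/\mu)$-Lipschitz.

We have $\nabla\Phi_t=\nabla_xf_t(z_t)$ and $\nabla^2\Phi_t=[I\ \ 0]\,\mathcal HP_t$. This Hessian has norm at most $2\kappa L$ and Lipschitz constant at most $4\kappa^2\rho+4\kappa^3\rho\le\rho_\Phi$. In the same way, $\mathsf T_tu$ is bounded by $2\kappa M\|u\|_*$ and has Lipschitz constant at most $(4\kappa^2\rho M/\mu+4\kappa^2L)\|u\|_*$.

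Finally, take $u=f_1-f_0$. Then $\partial_ty_t=-\mathcal H_{yy}^{-1}\nabla_yu$, so $\partial_t\nabla\Phi_t=\nabla_xu+Y^\top\nabla_yu=\mathsf T_tu$. Integrating gives (1). ∎

### B.1 Proof for the Empirical Loss

**Proof of Lemma 1.** Take $f_0=f_S$ and $f_1=f_{S'}$, and define $J_t(x)w=\mathsf T_t\langle\psi,w\rangle(x)$. Then $J_0=J_S$ and $J_1=J_{S'}$. By Lemma 2, each $J_t$ is bounded by $G$ and is $K$-Lipschitz in $x$.

Since $\|f_1-f_0\|_*\le2/n$, strong concavity gives $\|y_t(x)-y_{t'}(x)\|\le2M/(\mu n)$. The Hessians of $f_t$ and $f_{t'}$ at their best-response points therefore differ by at most $(2\rho M/\mu+2L)/n$. By (2),
$$\|J_t(x)-J_{t'}(x)\|\le M\cdot\frac{2\kappa}\mu\cdot\frac{2\rho M/\mu+2L}{n}+2\kappa L\cdot\frac{2M}{\mu n}\le\frac{K'}n .$$

Write $f_1-f_0=\langle\psi,\vartheta\rangle+\bar U$, where $\vartheta=\theta_{S'}-\theta_S$ has norm at most $2B/n$ and $\|\bar U\|_*\le2s/n$. By (1),
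$$g_{S'}-g_S=\int_0^1J_t\vartheta\,dt+\int_0^1\mathsf T_t\bar U\,dt+J_1(w-\theta_S-\vartheta)-J_0(w-\theta_S).$$
This is the claimed decomposition with
$$A=J_1-J_0,\qquad c=\int_0^1(J_t-J_1)\vartheta\,dt,\qquad h=\int_0^1\mathsf T_t\bar U\,dt .$$
The stated bounds follow from the estimates above and Lemma 2. ∎

**Sizes of the parameters.** Since $\eta\gamma\le1/2$, we have $\iota/\gamma\le\Lambda\le2\iota/\gamma$. Both Theorems 1 and 2 assume $\alpha\ge\iota^3\sqrt{d_1}/n$. Consequently
$$1\lesssim\Lambda^2\asymp\frac{\iota^2}\alpha\le\frac n{\iota\sqrt{d_1}},\qquad\tau\asymp\Lambda,\quad r\asymp\Lambda^{-1},\quad E\asymp\Lambda^{-2},\quad N\lesssim\Lambda^3 .\tag{3}$$
Every query point lies in the ball $\mathcal B$ of radius $Nr\lesssim n$ about the origin.

Set $r_0=7re^{-\iota/2}$, and let $\chi=C\sqrt{d_1\iota}$ be as in Lemma 5 of Appendix C. Then $\sigma\chi\asymp\iota B\bar\epsilon$. In each use of Lemma 5 below, the ratio $\ell R/a$ is $\lesssim n^2e^{\iota/2}$, so it is at most $e^\iota$ for large $C_0$.

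**Lemma 3.** *Under the hypotheses of Theorem 1, the sequence of all $u_k$ and $v_t$ is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix neighbors $S,S'$. Call $w$ *good* if $\sup_{x\in\mathcal B}\|A(x)(w-\theta_S)\|\le K'\sigma\chi/n$. By Lemmas 1 and 5, $W=\theta_S+\sigma Z$ is good except with probability $e^{-\iota}\le\delta/3$.

Fix a good $w$ and compare the runs with oracles $g_S(\cdot;w)$ and $g_{S'}(\cdot;w)$. Put
$$b=\frac{K'}n\Big(\sigma\chi+\frac{2B}n\Big)\lesssim\frac{\iota B\bar\epsilon}n .$$
By Lemma 1, a query $g(a_k)$ differs between the runs by at most $b_0=b+2sG/n$. Every other query is a difference of oracle values at two points within distance $r$, so it differs by at most $b_1=2b+2sKr/n$.

Pad skipped queries with zeros. By (3), the quantity in Fact 1 satisfies
$$\mathsf m^2\le\frac{(N/\tau+1)b_0^2+2N\tau b_1^2}{\nu^2}\lesssim d_1\iota\Big(\Lambda^8b^2+\frac{\Lambda^6s^2}{n^2}\Big)\lesssim\frac{\varepsilon^2}\iota\Big(\frac{\iota^{12}B^2\bar\epsilon^4}{\alpha^4}+\frac{\iota^8s^2\bar\epsilon^2}{\alpha^3}\Big).$$
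The last bracket is at most $C_1^{-4}+C_1^{-3}$. Hence $\mathsf m\le\varepsilon/(4\sqrt\iota)$ for large $C_1$. If $p_S(w)$ is the probability of a given event under the oracle $g_S(\cdot;w)$, Fact 1 yields
$$p_S(w)\le\min\{1,e^{\varepsilon/2}p_{S'}(w)\}+\delta/3 .$$

The vector $W$ is itself a Gaussian mechanism with ratio $(2B/n)/\sigma=\varepsilon/(4\sqrt\iota)$, so it is $(\varepsilon/2,\delta/3)$-DP. With $W'=\theta_{S'}+\sigma Z$, we conclude that
$$\mathbb Ep_S(W)\le\mathbb E\min\{1,e^{\varepsilon/2}p_{S'}(W)\}+\tfrac{2\delta}3\le e^\varepsilon\,\mathbb Ep_{S'}(W')+\delta .\qquad∎$$

**Lemma 4.** *Let $\Psi$ have an $L_\Phi$-Lipschitz gradient and a $\rho_\Phi$-Lipschitz Hessian, with $\Psi(0)-\inf\Psi\le\Delta$. Suppose (3) holds and the oracle is a fixed map $g=\nabla\Psi+e$ such that, for all $x,x'\in\mathcal B$,*
$$\|e(x)\|\le\frac E2,\qquad\|e(x)-e(x')\|\le\frac{\max\{\|x-x'\|,r_0\}}{8\Lambda}.\tag{4}$$
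*Then Algorithm 1 returns an $\alpha$-SOSP of $\Psi$ with probability at least $1-\zeta/2$.*

*Proof.* **Gradient error.** Draw all fresh noise in advance. Each $v_t-g(x_t)$ is a fixed sum of noise vectors with total covariance at most $3\nu^2I$. Except with probability $e^{-\iota}$, its norm is at most $\sqrt3\nu(\sqrt{d_1}+\sqrt{2\iota})\le E/2$. There are $N\tau\lesssim n^2$ such sums. So, except with probability $\zeta/4$, we have $\|v_t-\nabla\Psi(x_t)\|\le E$ throughout the run.

**An exit decreases $\Psi$.** A step $x^+=x-\eta_tv_t$ with $\eta_t\le\eta$ satisfies
$$\Psi(x^+)-\Psi(x)\le-\tfrac{\eta_t}2\|v_t\|^2+\eta_tE\|v_t\|\le-\tfrac{\eta_t}4\|v_t\|^2+\eta_tE^2 .$$
This also covers the shortened last step. In an epoch that exits, Cauchy–Schwarz gives $r^2\le\Lambda\sum_t\eta_t\|v_t\|^2$. Hence
$$\Psi(a_k)-\Psi(a_{k+1})\ge\frac{r^2}{4\Lambda}-\Lambda E^2\ge\frac{r^2}{8\Lambda}.$$
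At most $N-1$ epochs can exit, so some epoch returns its average $\bar x$.

**The returned gradient is small.** In that epoch, $\|\frac1\tau\sum_tv_t\|=\|x_\tau-a_k\|/\Lambda\le3E$. Expanding around $\bar x$ gives
$$\Big\|\nabla\Psi(\bar x)-\frac1\tau\sum_t\nabla\Psi(x_t)\Big\|\le\frac{\rho_\Phi}{2\tau}\sum_t\|x_t-\bar x\|^2\le\frac{\rho_\Phi r^2}2\le E .$$
Thus $\|\nabla\Psi(\bar x)\|\le5E\le\alpha$.

**Negative curvature forces an exit.** This part does not condition on the gradient-error event. Condition on the past up to the choice of $u_k$. Suppose $\mathcal H=\nabla^2\Psi(a_k)$ has smallest eigenvalue $-\gamma'\le-\gamma$, with unit eigenvector $\mathbf e$. Put $\lambda=1+\eta\gamma'=\|I-\eta\mathcal H\|$.

Consider two runs of the epoch whose noise differs only in the $\mathbf e$-component of step 0. Let $\omega_t=x_t-x_t'$, so that $\omega_1$ is parallel to $\mathbf e$. Suppose neither run exits and $\|\omega_1\|\ge r_0$. By (4) and $\rho_\Phi r=1/(8\Lambda)$, for $1\le t<\tau$,
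$$\omega_{t+1}=(I-\eta\mathcal H)\omega_t-\eta q_t,\qquad\|q_t\|\le\frac{\max\{\|\omega_t\|,r_0\}}{4\Lambda}.$$

We claim that $\|\omega_t-\lambda^{t-1}\omega_1\|\le\frac12\lambda^{t-1}\|\omega_1\|$. This is trivial for $t=1$. If it holds up to $t$, then
$$\|\omega_{t+1}-\lambda^t\omega_1\|\le\eta\sum_{j=1}^t\lambda^{t-j}\,\frac{3\lambda^{j-1}\|\omega_1\|}{8\Lambda}\le\frac38\lambda^{t-1}\|\omega_1\|,$$
which completes the induction. Therefore
$$2r\ge\|\omega_\tau\|\ge\tfrac12(1+\eta\gamma)^{\tau-1}r_0\ge\tfrac13e^{\iota/2}r_0=\tfrac73r,$$
a contradiction.

So, given all other noise, the values of this one coordinate that cause no exit lie in an interval of length $r_0/\eta$. That interval has probability at most $r_0/(\eta\nu)$. By (3), the sum over epochs is $\lesssim\Lambda^4\sqrt{d_1\iota}\,e^{-\iota/2}\lesssim n^2e^{-\iota/2}$, which is at most $\zeta/4$ for large $C_0$. Outside this event,
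$$\lambda_{\min}(\nabla^2\Psi(\bar x))\ge-\gamma-\rho_\Phi r\ge-2\gamma=-\sqrt{\rho_\Phi\alpha}.\qquad∎$$

**Proof of Theorem 1.** Privacy follows from Lemma 3 by post-processing. The number of oracle calls is $O(N\tau)=O(\iota^4\alpha^{-2})$.

For accuracy, take $\Psi=\Phi_S$, so that $e(x)=\sigma J_S(x)Z$. Apply Lemma 5 to $J_S$ on $\mathcal B$, and to the map
$$(x,x')\mapsto\frac{J_S(x)-J_S(x')}{\max\{\|x-x'\|,r_0\}}\quad\text{on }\mathcal B\times\mathcal B .$$
The latter is bounded by $K$ and is $(3K/r_0)$-Lipschitz. Except with probability $2e^{-\iota}\le\zeta/4$, we obtain
$$\|e(x)\|\le G\sigma\chi,\qquad\|e(x)-e(x')\|\le K\sigma\chi\max\{\|x-x'\|,r_0\}.\tag{5}$$
Now $\sigma\chi\lesssim\alpha/(C_1\iota^2)\asymp1/(C_1\Lambda^2)$. By (3), condition (4) holds for large $C_1$. Conditioning on $Z$ and applying Lemma 4 finishes the proof. ∎

### B.2 Proof for the Population Loss

**Proof of Theorem 2.** Since $s\bar\epsilon\le1$, we have $(s\bar\epsilon)^{2/3}\le\sqrt{s\bar\epsilon}\le s+\bar\epsilon$. After doubling $C_1$, privacy follows from Theorem 1.

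By McDiarmid's inequality, $\|\theta_S-\mathbb E\phi\|\le B(1+\sqrt{2\iota})/\sqrt n$ except with probability $e^{-\iota}\le\zeta/4$. On this event,
$$\|f_S-f\|_*\le\beta:=\frac{B(1+\sqrt{2\iota})}{\sqrt n}+2s\lesssim\frac1{C_1\Lambda^2}.$$
By Lemma 2, the map $\nabla\Phi_S-\nabla\Phi$ is bounded by $G\beta$ and is $K\beta$-Lipschitz.

Take $\Psi=\Phi$ and $e=\sigma J_SZ+\nabla\Phi_S-\nabla\Phi$. Then (5) holds with $\sigma\chi+\beta$ in place of $\sigma\chi$. So (4) holds for large $C_1$, and Lemma 4 applies. ∎

### B.3 Proof Beyond Kernel Losses

**Proof of Theorem 3.** Let $\mathrm{err}(x,S)$ be the quantity inside the expectation. By Lemma 2,
$$|\mathrm{err}(x,S)-\mathrm{err}(x,S')|\le(G+K)\|f_S-f_{S'}\|_*\quad\text{for all datasets }S,S'.\tag{6}$$

**A finite output set.** A minimizer of $\Phi_S(x)+\|x\|^2/(2n^2)$ has norm at most $n\sqrt{2\Delta}$ and error $\lesssim1/n$. Let $\mathcal X$ be a $(1/n)$-net of the ball of that radius, with $k:=\log|\mathcal X|\lesssim d_1\log(en)$. Each $S$ then has a point $x_S\in\mathcal X$ with error $\lesssim1/n$.

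Choose $\omega\in(0,1)$ with $\omega\max_{x\in\mathcal X,S}\mathrm{err}(x,S)\le1/n$. We consider only algorithms that give every point of $\mathcal X$ probability at least $\omega/|\mathcal X|$. They form a compact convex set.

**Duality.** The expected error on a dataset is a continuous convex function of the algorithm. So is the symmetrized divergence
$$\mathrm{KL}_{\rm sym}(S,S')=\mathrm{KL}(\mathcal A(S)\|\mathcal A(S'))+\mathrm{KL}(\mathcal A(S')\|\mathcal A(S)).$$
By the minimax theorem, it suffices to prove the following. For every distribution $p$ on datasets and every symmetric distribution $q$ on neighboring pairs, some algorithm meets the error bound on average over $p$ and has $\mathbb E_q\mathrm{KL}_{\rm sym}\le\varepsilon^2$.

**Privacy from entropy growth.** Let $Q=\frac12q+\frac12\mathrm{diag}(p)$. This is a symmetric distribution on pairs, with marginal $\varpi\ge p/2$. The kernel $\mathsf P(S,S')=Q(S,S')/\varpi(S)$ is reversible with respect to $\varpi$. We let it stay put where $\varpi=0$.

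Let $\mathcal A_0(S)$ output $x_S$ with probability $1-\omega$, and a uniform point of $\mathcal X$ otherwise. Let $\mathcal A_t(S)$ run $\mathsf P$ from $S$ for a $\mathrm{Poisson}(t)$ number of steps and then apply $\mathcal A_0$. The output laws satisfy $\partial_t\mathcal A_t=(\mathsf P-I)\mathcal A_t$. Writing $H$ for Shannon entropy, the symmetry of $Q$ gives
$$\frac d{dt}\mathbb E_\varpi H(\mathcal A_t(S))=\tfrac12\mathbb E_Q\mathrm{KL}_{\rm sym}=\tfrac14\mathbb E_q\mathrm{KL}_{\rm sym}.$$
The entropy lies in $[0,k]$. Hence some $t\le4k/\varepsilon^2$ has $\mathbb E_q\mathrm{KL}_{\rm sym}\le\varepsilon^2$.

**Accuracy from reversibility.** Let $S_0,\dots,S_m$ be the stationary chain, and let $\mathsf b(S)=\mathbb E[f_{S_1}-f_{S_0}\mid S_0=S]$. Then $\|\mathsf b(S)\|_*\le2/n$. Define
$$\mathsf M=\sum_{j=1}^m\big(f_{S_j}-f_{S_{j-1}}-\mathsf b(S_{j-1})\big),\qquad\mathsf M'=\sum_{j=1}^m\big(f_{S_{j-1}}-f_{S_j}-\mathsf b(S_j)\big).$$
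Each step changes at most one record, so $\mathbb E\|\mathsf M\|_*\le\mathfrak T\sqrt m/n$. The reversed chain has the same law, so the same bound holds for $\mathsf M'$. The identity
$$2(f_{S_m}-f_{S_0})=\mathsf M-\mathsf M'+\mathsf b(S_0)-\mathsf b(S_m)$$
now gives $\mathbb E\|f_{S_m}-f_{S_0}\|_*\le(\mathfrak T\sqrt m+2)/n$.

Average over $m\sim\mathrm{Poisson}(t)$, and use (6) and $p\le2\varpi$. The error of $\mathcal A_t$ under $p$ is $\lesssim(\mathfrak T\sqrt t+1)/n\lesssim\mathfrak T\bar\epsilon\sqrt{\log(en)}$. ∎

### B.4 Proof of Proposition 1

For $\|\xi\|\le1$, let
$$F(x,y;\xi)=\tfrac12x^2-\tfrac12\|y\|^2+\tfrac18\sin(x)\big(1-e^{-\|y\|^2}\big)+\langle y,\xi\rangle .$$
Its derivatives of orders two and three are bounded by absolute constants. Also $-\frac54I\preceq\nabla^2_{yy}F\preceq-\frac34I$, and $\Phi_S\ge0$ with $\Phi_S(0)\le\frac12$.

If $\theta_S=0$, then $y^*_S=0$ and $\Phi_S'(x)=x$. If $\|\theta_S\|=1$, then $\|y^*_S(x)\|\ge4/5$. In that case every $|x|\le1/50$ satisfies
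$$\Phi_S'(x)\ge-\tfrac1{50}+\tfrac18\cos(\tfrac1{50})\big(1-e^{-16/25}\big)>\tfrac1{50}.$$
So no output is acceptable in both cases.

Compare the all-zero dataset with $n$ copies of a uniform $\theta\in\{\pm d_2^{-1/2}\}^{d_2}$. For an independent copy $\theta'$, the $\chi^2$ divergence between the two laws of the release is
$$\mathbb Ee^{\langle\theta,\theta'\rangle/\sigma^2}-1\le e^{1/(2d_2\sigma^4)}-1\le e^{1/8}-1 .$$
Their total variation distance is therefore at most $1/5$. The two failure probabilities sum to at least $4/5$, so some dataset has failure probability at least $2/5$. ∎

## C Auxiliary Lemmas

**Lemma 5.** *Let $\mathcal T$ be a subset of a ball of radius $R$ in $\mathbb R^m$, with $m\le2d_1$. Let $A:\mathcal T\to\mathbb R^{d_1\times D}$ be $\ell$-Lipschitz with $\|A(t)\|\le a$, and suppose $\ell R/a\le e^\iota$. If $Z\sim\mathcal N(0,I_D)$, then with probability at least $1-e^{-\iota}$,*
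$$\sup_{t\in\mathcal T}\|A(t)Z\|\le a\chi,\qquad\chi=C\sqrt{d_1\iota},$$
*where $C$ is an absolute constant.*

*Proof.* Consider the Gaussian process $\langle u,A(t)Z\rangle$ indexed by $t\in\mathcal T$ and $\|u\|\le1$. Its standard deviation is at most $a$, and its canonical metric is at most $a\|u-u'\|+\ell\|t-t'\|$. For $\varsigma\in(0,1]$, its covering number at scale $a\varsigma$ is at most
$$(1+4/\varsigma)^{d_1}\big(1+4\ell R/(a\varsigma)\big)^m\le(5e^\iota/\varsigma)^{3d_1}.$$
Dudley's inequality bounds the expected supremum by $C'a\int_0^1\sqrt{d_1\log(5e^\iota/\varsigma)}\,d\varsigma\le C''a\sqrt{d_1\iota}$. The supremum is an $a$-Lipschitz function of $Z$. By Gaussian concentration, it exceeds its mean by $a\sqrt{2\iota}$ with probability at most $e^{-\iota}$. See Vershynin (2018) for both tools. ∎
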